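# Sharp Convergence Conditions for Random Search with a Learning Memory

Claude

*Autonomous unpublished manuscript*

Devroye (1976) gave sufficient conditions for the convergence of a class of random search algorithms that store and pool noisy observations. We weaken these conditions and extend them to noise with a uniformly bounded moment of any order $t>1$. We then consider regular schedules: roughly, the parameters change by bounded factors between times $n$ and $2n$, and no type of step is too rare. For these we find necessary and sufficient conditions for all algorithms of the class to converge in all environments of a given noise class, both in probability and with probability one. These worst-case conditions depend on the size of the memory.

## I. Introduction

Suppose that a function $Q$ is to be minimized from noisy evaluations. Gurin's method [1] compares a candidate with the current point by measuring both afresh. Devroye [2] introduced a class of algorithms that retain old averages, pool them with new observations, and remeasure the current point only occasionally. The management of the memory and the choice of some candidates are left to the designer. His main theorem guarantees convergence whatever these choices are.

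Later work, surveyed in part in [3], has mostly concerned other procedures. These include adaptive search with resampling [4] and search with one observation per point [5]. The closest recent work is that of Zhou and Jiang [6] and Zhou and Spall [7]. They prove convergence, and in [7] rates, for a method that pools observations at the current point. It uses an acceptance threshold, nonadaptive candidates, subgaussian noise of known scale, and about $n$ observations at step $n$. For the class of [2] we know of no later weakening of the conditions, and of no matching converse.

We weaken the conditions of [2] for arbitrary schedules in Theorem 1. For regular schedules, Theorem 2 determines exactly when a guarantee for the whole class holds. For example, let the three step probabilities be positive constants, and let the batch size $\lambda_n$ and the memory bound satisfy the regularity conditions.

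* With a uniformly bounded $t$-th moment, convergence with probability one (wp1) is guaranteed if and only if $\sum\lambda_n^{1-t}<\infty$. The conditions of [2] require $t\ge2$ and more than $\sum n\lambda_n^{1-t}<\infty$.
* With generalized gaussian noise, the exact condition is $\lambda_n/\log^2n\to\infty$ for a bounded memory and $\lambda_n/\log^3n\to\infty$ for an unrestricted one.

We borrow from [2] the idea of controlling all later sample sizes of a stored point at once, which also appears in [6]. Representing observations by stacks is standard in bandit theory [8]. That remeasurement can harm a search is known for evolutionary algorithms [9].

## II. Problem Formulation

Let $B$ be a closed subset of a Euclidean space. An *environment* is a family of distribution functions $F_w$, measurable in $w\in B$, with means $Q(w)$. Given the past, new observations at $w$ are independent copies of $Y\sim F_w$.

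For $1<t<\infty$, the environment belongs to $\mathcal E_t$ if
$$\sup_w E_w|Y-Q(w)|^t<\infty. \tag{1}$$
It belongs to $\mathcal E_\infty$, the generalized gaussian class of [2], if for some finite $\sigma,L\ge0$,
$$\sup_w E_w e^{z(Y-Q(w))}\le \exp\frac{\sigma^2z^2}{2(1-|z|L)}\qquad (|z|L<1). \tag{2}$$

Let $G$ be a distribution on $B$, and let $q_{\min}$ be the essential infimum of $Q$ under $G$. A search with current points $W_n$ *converges* if
$$\max(Q(W_n),q_{\min})\to q_{\min}. \tag{3}$$
As in [2], points with $Q(w)<q_{\min}$ may exist and may be visited.

## III. The Optimization Procedure

The procedure is that of [2]. A *schedule* consists of probabilities $\alpha_n+\beta_n+\gamma_n=1$, integer batch sizes $\lambda_n\ge1$, and nondecreasing integer memory bounds $M_n\ge1$. The choice $M_n=n$ leaves the memory unrestricted.

A *triple* consists of a point, an average of observations at that point (its *estimate*), and the number of these observations. Its *error* is the estimate minus the value of $Q$. At time $n$ the algorithm holds a base triple, with point $W_n$ and estimate $Y_n$, and a memory of at most $M_n$ other triples. All their points are distinct. Initially the memory is empty and $W_0\sim G$ is observed $\lambda_0$ times. Step $n$ runs as follows.

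(i) The type of the step is drawn independently of the past.

* With probability $\alpha_n$ it is an *exploration*, and $W_n^*$ is an independent draw from $G$.
* With probability $\beta_n$ it is *forced*, and $W_n^*=W_{n-1}$.
* With probability $\gamma_n$ it is *free*, and the designer chooses $W_n^*$.

Explorations and free steps are called *active*. Any step with $W_n^*=W_{n-1}$ is a *remeasurement*.

(ii) A batch of $\lambda_n$ observations at $W_n^*$ gives a candidate triple. If the base triple or a stored triple has the same point, the two may be *merged* by pooling their observations. The algorithm either always or never merges with the base, and either always or never merges with the memory. A stored triple at $W_n^*$ leaves the memory.

(iii) The candidate becomes the base triple if the step is a remeasurement or if its estimate is below $Y_{n-1}$. Otherwise the base is unchanged.

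(iv) If the step is not a remeasurement, the losing triple may be stored. Any stored triple may be deleted.

The designer's decisions are measurable functions of the history and of independent randomization.

A schedule is *weakly safe* for $\mathcal E_t$ if (3) holds in probability for every algorithm obeying the schedule, every environment in $\mathcal E_t$, and every $G$. It is *strongly safe* if the same holds wp1.

## IV. Theorems of Convergence

Put
$$s=\min(t,2),\qquad \rho(\lambda)=\lambda^{1/s-1},\qquad \lambda[a,b]=\min_{a\le i\le b}\lambda_i,$$
$$u_n=1-\beta_n,\qquad U_n=1+\sum_{i=1}^nu_i,$$
and
$$\Delta_n(K,\lambda)=\frac{K^2\log n}{\lambda}+U_n\Big(\frac K\lambda\Big)^{t-1}. \tag{4}$$
The last term is omitted when $t=\infty$.

**Theorem 1.** Let $1<t\le\infty$ and let the schedule be arbitrary. For integers $1\le b_n\le n$, put
$$A_n=\sum_{i=b_n}^n\alpha_i,\qquad k_n=\sum_{i=b_n}^nu_i,\qquad K_n=\min(M_n,k_n),\qquad \Lambda_n=\lambda[b_n,n].$$
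Suppose that
$$k_n\rho(\Lambda_n)\to0,\qquad \Delta_n(K_n,\Lambda_n)\to0. \tag{5}$$

(i) The schedule is weakly safe for $\mathcal E_t$ if $A_n\to\infty$ and, for some integers $1\le a_n\le n$,
$$\sum_{i=a_n}^n\beta_i\to\infty,\qquad \Delta_n(1,\lambda[a_n,n])\to0. \tag{6}$$

(ii) It is strongly safe if $A_n/\log n\to\infty$, $\sum\beta_n=\infty$ and, when $t<\infty$,
$$\sum_nu_n\sup_{j\ge n}\Lambda_j^{1-t}<\infty. \tag{7}$$

**Remark.** This contains the generalized gaussian and moment cases of [2, Theorem 1]. With $c_n=n-b_n+1$, that theorem assumes the above conditions on $A_n$, the same conditions on $\sum_{i=b_n}^n\beta_i$, and $c_n^2\log n/\Lambda_n\to0$. For $2\le t<\infty$ it also needs $nc_n^t\Lambda_n^{1-t}$ to tend to zero, or to be summable for convergence wp1. (We read the last limit in its condition (17) as zero, as its proof requires.) Since $K_n\le k_n\le c_n$, these assumptions give (5), and (6) with $a_n=b_n$. They give (7) because
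$$\sum_n\sup_{j\ge n}\Lambda_j^{1-t}\le\sum_jj\Lambda_j^{1-t}.$$

Call a schedule *regular* if there are $C_0\ge1$ and $\nu>0$ such that, for large $n$:

* (R1) for each of the sequences $x=\alpha,\gamma,\lambda,M$, we have $x_i\le C_0x_j$ whenever $n/2\le i,j\le n$;
* (R2) $n\alpha_n\ge n^\nu$, $\ \alpha_n=O(\gamma_n)$, $\ U_n=O(n\gamma_n)$, and $n\beta_n\to\infty$.

Let $m_n=u_n/\alpha_n$, the mean number of active steps per exploration. For $t<\infty$, let $\kappa_n=\lambda_nU_n^{-1/(t-1)}$.

**Theorem 2.** Let $1<t\le\infty$ and let the schedule be regular.

(i) It is weakly safe for $\mathcal E_t$ if and only if
$$m_n\rho(\lambda_n)\to0,\qquad \Delta_n(\min(M_n,m_n),\lambda_n)\to0. \tag{8}$$

(ii) It is strongly safe for $\mathcal E_t$ if and only if
$$m_n\rho(\lambda_n)\log n\to0,\qquad \frac{\min(M_n,m_n\log n)^2\log n}{\lambda_n}\to0, \tag{9}$$
and, when $t<\infty$, both
$$\sum_nu_n\lambda_n^{1-t}<\infty \tag{10}$$
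and
$$\sum_{N\in\{2,4,8,\dots\}:\ M_N\ge\theta\kappa_N}e^{-\theta\kappa_N/m_N}<\infty\quad\text{for every }\theta>0. \tag{11}$$

The necessity statements concern the worst case. The counterexamples use algorithms tailored to the environment, and some visit points below $q_{\min}$. A particular design may converge under weaker conditions.

**Corollary.** Let $\alpha_n\asymp n^{-\alpha}$, $\beta_n\asymp n^{-\beta}$, $\gamma_n\asymp n^{-\gamma}$, $\lambda_n\asymp n^\delta$ and $M_n\asymp n^\mu$, where $0\le\gamma\le\alpha<1$, $0\le\beta<1$ and $\delta,\mu\ge0$. Then weak safety and strong safety for $\mathcal E_t$ are both equivalent to
$$\delta>\max\Big\{\frac{s(\alpha-\gamma)}{s-1},\ \min(\mu,\alpha-\gamma)+\frac{1-\gamma}{t-1}\Big\}, \tag{12}$$
where the last fraction is zero for $t=\infty$.

For comparison, with $c=\max(\alpha,\beta)$ and $2\le t<\infty$, the condition in [2] for convergence wp1 is $\delta>\max\{2c,(2+tc)/(t-1)\}$.

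The two modes of convergence separate on finer scales. Take $t=2$, $M_n=n$, $\beta_n\asymp\gamma_n\asymp1$, $\alpha_n\asymp n^{-\alpha}$ with $0<\alpha<1$, and $\lambda_n\asymp n^{1+\alpha}(\log\log n)^v$. By (8), the schedule is weakly safe exactly when $v>0$. By (11), it is strongly safe exactly when $v>1$.

All proofs are in the Appendix.

## V. Conclusion

Between two successful explorations, the base point can drift upward through fresh errors and through errors selected earlier and kept in the memory. For regular schedules, Theorem 2 gives the batch sizes that exclude both effects for every design. The second effect makes the requirement depend on the memory size, which the conditions of [2] do not detect. We have not characterized safety for irregular schedules, and we claim no rates of convergence.

## VI. Appendix

Positive constants $c,C$ may change from line to line. They may depend on $t$, the noise bounds, the regularity constants and fixed tolerances, but not on time. We use Doob's maximal and upcrossing inequalities and the following three results. Here $S_\ell$ is a sum of $\ell$ independent copies of a centered variable $X$.

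* (von Bahr and Esseen [10]) $E|S_\ell|^s\le2\ell E|X|^s$ for $1\le s\le2$.
* (Fuk and Nagaev [11]) For $2<t<\infty$ and $y>0$,
$$P(|S_\ell|>y)\le C_t\ell y^{-t}E|X|^t+2\exp\big(-c_ty^2/(\ell EX^2)\big).$$
* (Burkholder [12]) For martingale differences $D_i$ and $r\ge2$, with $E_{i-1}$ denoting conditional expectation,
$$E\Big|\sum D_i\Big|^r\le C_r\Big[E\Big(\sum E_{i-1}D_i^2\Big)^{r/2}+\sum E|D_i|^r\Big].$$

**Lemma 1.** Let $X=Y-Q(w)$ in an environment of class $\mathcal E_t$, and let $R=\sup_{\ell\ge\lambda}|S_\ell|/\ell$. Uniformly in $w$,
$$ER^s\le C\lambda^{1-s},\qquad ER\le C\rho(\lambda),\qquad P(R>x)\le C\lambda^{1-t}x^{-t}+Ce^{-c\lambda x^2}. \tag{13}$$
For $t<\infty$ the last bound holds for all $x>0$. For $t=\infty$ it holds for $0<x\le1$, without its first term.

*Proof.* The averages $S_\ell/\ell$ form a reversed martingale. Doob's $L^s$ inequality and [10] give the first two bounds, and hence the third when $t\le2$.

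For $2<t<\infty$, the maximal inequality for $(|S_\ell/\ell|-x/2)_+$ gives
$$P(R>x)\le\frac2x\int_{x/2}^\infty P(|S_\lambda|>\lambda y)\,dy.$$
Now [11] gives the claim when $\lambda x^2\ge1$. When $\lambda x^2<1$ it is trivial for large $C$.

For $t=\infty$, apply the maximal inequality to $\exp(\pm z\lambda S_\ell/\ell)$, with $z$ a small multiple of $x$, and use (2). ∎

**Lemma 2.** Let $R_1,\dots,R_U$ be nonnegative adapted variables whose conditional laws satisfy (13). Let $\Phi(k)$ be the largest sum of at most $k$ consecutive terms, and $\Psi(K)$ the largest sum of at most $K$ terms. Fix $0<\epsilon<1$.

(a) $P(\Psi(K)>\epsilon)\le CU[(K/\lambda)^{t-1}+e^{-c\lambda/K^2}]$, without the first term if $t=\infty$.

(b) If $t=\infty$, then $P(\Phi(k)>\epsilon)\le Ue^{Ck-\epsilon\sqrt\lambda}$.

(c) Let $t<\infty$ and $\kappa=\lambda U^{-1/(t-1)}$. There is $\eta\in(0,1)$, independent of $k,K,U,\lambda$, such that
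$$k\rho(\lambda)\le\eta,\qquad K^2\log\lambda\le\eta\lambda,\qquad K\le\eta\kappa \tag{14}$$
imply $P(\Phi(k)>\epsilon\text{ or }\Psi(K)>\epsilon)\le C\kappa^{1-t}$.

*Proof.* Replacing $R_i$ by $\min(R_i,1)$ changes none of the events, so assume $R_i\le1$. Put $x=\epsilon/(2K)$ and $X_i=(R_i-x)_+$. Then $\Psi(K)\le\epsilon/2+\sum X_i$. Integrating (13) over $[x,1]$ and applying Markov's inequality proves (a).

If $t=\infty$, then (13) gives $E_{i-1}e^{\sqrt\lambda R_i}\le e^C$. A union bound over starting positions proves (b).

For (c), write $p=U\lambda^{1-t}=\kappa^{1-t}\le1$. When $\eta$ is small, (14) gives $e^{-c\lambda x^2}\le\lambda^{1-t}$. The conditional tail of $R_i$ at $y\in[x,1]$ is therefore at most $C\lambda^{1-t}y^{-t}$. Consequently
$$\sum E_{i-1}X_i\le C\eta^{t-1}\le\epsilon/4,\qquad \sum E_{i-1}X_i^r\le C_rp\quad(r>t).$$
Hölder's inequality between the exponents $1$ and $t+2$ gives $\sum E_{i-1}X_i^2\le Cp^{1/(t+1)}$. Burkholder's inequality with $r=2t+2$ now yields $P(\sum X_i>\epsilon/2)\le Cp$.

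For $\Phi(k)$, cut the indices into blocks of length $k$, the last possibly shorter. If $\Phi(k)>\epsilon$, some block has sum above $\epsilon/2$. In each block the conditional means add to at most $C\eta\le\epsilon/4$. Since $R_i^2\le R_i^s$, the conditional variances add to at most
$$Ck\lambda^{1-s}\le C\lambda^{-(s-1)^2/s}.$$
Choose $r>t$ with $r(s-1)^2/(2s)\ge t-1$. By (13), $ER_i^r\le C(\lambda^{1-t}+\lambda^{-r/2})\le C\lambda^{1-t}$. Apply Burkholder's inequality to each of the at most $U$ blocks and add. The total is at most $Cp$. ∎

**Files and stacks.** A triple formed without merging at step $i$ starts *file* $i$. A merged triple belongs to the file of its older part. A base file is *overwritten* when a remeasurement without merging replaces it. Each file has at most one existing triple at any time.

Attach to every $i\ge0$ an independent stack of iid uniform variables. File $i$ obtains its observations by applying $F_{W_i^*}^{-1}$ to successive entries of stack $i$, where $W_0^*=W_0$. Every batch reads unused entries selected from the past, so the search has the correct law.

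Let $\xi_i(\ell)$ be the average of the first $\ell$ transformed entries of stack $i$, minus $Q(W_i^*)$, and put $R_i(\lambda)=\sup_{\ell\ge\lambda}|\xi_i(\ell)|$. These are defined even if no file starts at $i$. Condition on all step types, all draws from $G$, and the designer's randomization. Then $W_i^*$ depends only on the stacks before $i$. Given those stacks, $R_i(\lambda)$ satisfies (13).

Let
$$I=\{0\}\cup\{i\ge1:\text{step }i\text{ or step }i+1\text{ is active}\}.$$
This set depends only on the step types, so Lemma 2 applies to the $R_i(\lambda)$, $i\in I$, taken in increasing order. A file $i\notin I$ starts at a forced step and is overwritten at the next step, which is also forced. It never enters the memory or takes part in an active step.

Put $e_n=|Y_n-Q(W_n)|$ if the base file at time $n$ is in $I$, and $e_n=0$ otherwise.

For $1\le b\le n$, let $\mathcal O$ be the set of files that are in the memory at time $b-1$ and are merged with a batch during $[b,n]$. Each needs its own active step to leave the memory, so
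$$|\mathcal O|\le\min(M_n,\ \text{number of active steps in }[b,n]).$$
For $i\in\mathcal O$, consider the errors of its triples formed during $[b,n]$, together with $0$ if it is overwritten during $[b,n]$. Let $d_i$ be the diameter of this set. Then $d_i\le2R_i(\lambda[b,n])$.

**Lemma 3.** Let $\tau\in[b,n]$ be an exploration, let $\lambda\le\lambda[b,n]$, and put $\bar R=\max\{R_i(\lambda):i\in I,\ i\le n\}$. Then
$$Q(W_n)\le Q(W_\tau^*)+e_{b-1}+4\bar R+2\sum_{i\in I\cap[b,n]}R_i(\lambda)+\sum_{i\in\mathcal O}d_i. \tag{15}$$

*Proof.* A file in $I$ that is the base file at some time in $[b,n]$ is of one of three kinds. We attach an interval to each.

1. For the base file of time $b-1$, take the convex hull of its value of $Q$ and its estimates from time $b-1$ to $n$. The length is at most $e_{b-1}+2\bar R$.
2. For a file $i\in I\cap[b,n]$, take the interval with center $Q(W_i^*)$ and radius $R_i(\lambda)$.
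3. For $i\in\mathcal O$, take the convex hull of the set defining $d_i$, shifted by $Q(W_i^*)$. The length is $d_i$.

Let $n'$ be the last active step in $[\tau,n]$, so that $W_{n'}=W_n$. We claim that these intervals cover every $y$ with $Y_\tau\le y<Y_{n'}$.

Call a time *visible* if its base file is in $I$. Both $\tau$ and $n'$ are visible, so there are consecutive visible times $j<j'$ between them with $Y_j\le y<Y_{j'}$. The base estimate can increase only at a remeasurement.

If the algorithm merges with the base, all times are visible. Then $Y_j$ and $Y_{j'}$ belong to one file, whose interval contains $y$.

Otherwise, all steps $j+1,\dots,j'$ are remeasurements. Indeed, either $j'=j+1$ and the estimate increases, or all these steps are forced. The base file of time $j$ is thus overwritten, and a new file at the same point starts at $j'$. The level $y$ lies between $Y_j$ and $Q(W_j)$, or between $Q(W_j)$ and $Y_{j'}$. This proves the claim.

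Finally, $Y_\tau\le Q(W_\tau^*)+\bar R$. The segment between $Y_{n'}$ and $Q(W_n)$ either lies in the interval of the first kind or has length at most $\bar R$. Adding lengths gives (15). ∎

### Proof of Theorem 1

Fix a real $q>q_{\min}$. Call an exploration *good* if $Q(W_i^*)\le q$. Each exploration is good with the same positive probability, on which constants may now depend.

Since $k_n\ge A_n\to\infty$, (5) gives $\Lambda_n\to\infty$, and hence $b_n\to\infty$. By Chernoff's bound, outside an event of probability at most $3e^{-cA_n}$, the following hold:

* $[b_n,n]$ contains a good exploration;
* $[b_n,n]$ contains at most $2k_n$ active steps;
* $[1,n]$ contains at most $2U_n$ active steps.

For large $n$, we then have $|I\cap[b_n,n]|\le5k_n$, $|I\cap[0,n]|\le6U_n$ and $|\mathcal O|\le2K_n$.

Define $\Phi_n=\Phi(\lceil5k_n\rceil)$ and $\Psi_n=\Psi(\lceil2K_n\rceil)$ from the first $\lceil6U_n\rceil$ variables $R_i(\Lambda_n)$, $i\in I$. Outside the exceptional event, Lemma 3 gives
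$$Q(W_n)\le q+e_{b_n-1}+6\Psi_n+2\sum_{i\in I\cap[b_n,n]}R_i(\Lambda_n), \tag{16}$$
and the last sum is at most $\Phi_n$.

*Part (i).* The sum in (16) has expectation $O(k_n\rho(\Lambda_n))\to0$. Lemma 2(a) and (5) give $\Psi_n\to0$ in probability. With probability tending to one there is a forced step in $[a_n,n]$, and then
$$e_n\le\max\{R_i(\lambda[a_n,n]):i\in I,\ i\le n\}.$$
By (6) and Lemma 2(a) with $K=1$, this tends to zero in probability. Since $q$ is arbitrary, (i) follows.

*Part (ii).* Now (16) holds for all large $n$ wp1. We show that $\Phi_n,\Psi_n\to0$ wp1. For $t=\infty$, the bounds of Lemma 2(a),(b) are summable, since $\Lambda_n/(K_n^2\log n)$, $\sqrt{\Lambda_n}/k_n$ and $k_n/\log n$ all tend to infinity.

Let $t<\infty$. First, $K_n^2\log\Lambda_n/\Lambda_n\to0$. This follows from (5) when $\Lambda_n\le n^3$, and from $K_n\le n$ otherwise. Assign to $n$ the pair $(j,h)$ with
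$$2^{j-1}<\lceil6U_n\rceil\le2^j,\qquad 2^h\le\Lambda_n<2^{h+1}.$$
For each pair arising from large $n$, apply Lemma 2(c) once, with $U=2^j$, $\lambda=2^h$, and the largest integers $k,K$ allowed by (14). By (5), these are at least $\lceil5k_n\rceil$ and $\lceil2K_n\rceil$. Thus one event of probability at most $C2^j2^{h(1-t)}$ contains $\{\max(\Phi_n,\Psi_n)>\epsilon\}$ for all large $n$ assigned to the pair.

For each $h$ that occurs, let $n_h$ be the last $n$ assigned to it. Summing geometric series, the total probability is at most
$$C\sum_hU_{n_h}2^{h(1-t)}\le C+C\sum_iu_i\sum_{h:\,n_h\ge i}2^{h(1-t)}\le C+C\sum_iu_i\sup_{n\ge i}\Lambda_n^{1-t}<\infty.$$
The Borel–Cantelli lemma gives $\Phi_n,\Psi_n\to0$ wp1.

Let $\sigma(n)$ be the step at which the base triple of time $n$ was formed. Since $\sum\beta_n=\infty$, we have $\sigma(n)\to\infty$ wp1. Eventually $e_n\le\Psi_{\sigma(n)}$, so $e_n\to0$ wp1. Now (16) proves (ii). ∎

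### Proof of Theorem 2: sufficiency

For (i), apply Theorem 1 with $a_n=\lceil n/2\rceil$ and a window $[b_n,n]$ of length $\lceil\omega_n/\alpha_n\rceil$, where $\omega_n\to\infty$ sufficiently slowly. Regularity gives $A_n\asymp\omega_n$, $k_n\asymp\omega_nm_n$ and $\Lambda_n\asymp\lambda_n$. For (ii) with $t=\infty$, use length $\lceil\omega_n\log n/\alpha_n\rceil$.

It remains to treat (ii) with $t<\infty$. Here we must also use the fact that a stored error cannot be exploited many times.

*Reduction to stored files.* Fix $q>q_{\min}$ and $0<\epsilon<1$. Let $N$ run over the powers of two, and let $\omega_N\to\infty$ slowly. Put
$$\lambda=\lambda[N/4,N],\qquad U=\lceil6U_N\rceil,\qquad m=m_N,\qquad \kappa=\lambda U^{-1/(t-1)}\asymp\kappa_N,$$
$$k=\lceil C_1\omega_Nm\log N\rceil,\qquad K=\min(M_N,k),\qquad K'=\min(K,\lfloor\eta\kappa\rfloor).$$
Choose $C_1$ large. By Chernoff's bound and Borel–Cantelli, wp1 the following hold for all large $N$. We have $|I\cap[0,N]|\le U$. Every interval of $\lceil\omega_N\log N/\alpha_N\rceil$ steps in $(N/4,N]$ contains a good exploration and at most $k$ members of $I$. The length of such an interval is less than $N/4$.

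By (9), we can choose $\omega_N$ so that $k\rho(\lambda)\to0$ and, as before, $K^2\log\lambda/\lambda\to0$. By (10) and regularity, $\sum_N\kappa^{1-t}<\infty$. Lemma 2(c) therefore gives $\Phi(k),\Psi(K')\le\epsilon$ for all large $N$ wp1. As in Theorem 1(ii), it follows that $e_n\le\epsilon$ eventually.

For $n\in(N/2,N]$, let $\tau$ be the last good exploration up to $n$. Lemma 3 with $b=\tau$ gives
$$Q(W_n)\le q+7\epsilon+\sum_{i\in\mathcal O}d_i,\qquad |\mathcal O|\le K.$$
We show that the sum is eventually at most $4\epsilon$. This is immediate if $K'=K$. So consider only those $N$ with $K'=\lfloor\eta\kappa\rfloor<K$. They satisfy $M_N>\eta\kappa$, and (11) implies that, summing over these $N$,
$$\sum_Ne^{-c\kappa/m}<\infty\quad\text{for every }c>0. \tag{17}$$

Put $z=\epsilon/K'$. The $K'$ files with the largest $R_i(\lambda)$ contribute at most $2\epsilon$, and all other files have $R_i(\lambda)\le z$. Files with $d_i\le\epsilon/K$ contribute at most $\epsilon$. Sort the remaining files of $\mathcal O$ into classes $h\ge0$ by
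$$2^{-h}z<d_i\le2^{1-h}z.$$
If they contribute more than $\epsilon$, some class $h$ has more than $K'2^{h/2}/8$ members, because $\sum_h2^{-h/2}<4$. We bound the probability that this happens for some $n\in(N/2,N]$.

*Counting crossings.* Fix $h$ and put $x=2^{-h-2}z$. The class is empty unless $x>\epsilon/(8K)$, so assume this. Call the intervals $\pm[vx,(v+1)x]$, $v=1,2,\dots$, that lie in $[-z,z]$ *cells*. There are at most $2^{h+3}$ of them. A subinterval of $[-z,z]$ longer than $4x$ contains a cell. Hence the errors of each file of class $h$ pass across a cell during $[\tau,n]$.

For each file, follow the errors of its triples formed after time $N/4$, with a final $0$ if it is overwritten. Call a step in $(N/4,N]$ a *crossing* if, at that step, a file that has previously been in the memory completes a passage across a cell. This is determined by the history through that step.

Read backward and started from $0$, the sequence $(\xi_i(\ell))_{\ell\ge\lambda}$ is a martingale. By the upcrossing inequality, its expected number of passages across one cell is at most
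$$\frac2xE(|\xi_i(\lambda)|-x)_+\le C\lambda^{1-t}x^{-t}.$$
Here we used (13) and $\lambda x^2/\log\lambda\to\infty$. Sum over the cells and over $i\in I\cap[0,N]$. Since $x\asymp2^{-h}/\kappa$, the expected number of crossings is at most
$$C2^h\kappa^{1-t}x^{-t}\le C\kappa2^{h(t+1)}. \tag{18}$$

*Marked steps.* Mark an active step in $(N/4,N]$ if it is the first active step strictly after some crossing. There are no more marks than crossings.

Suppose $l$ distinct files of $\mathcal O$ have crossings in $[\tau,n]$. These occur at distinct steps $j_1<\dots<j_l$. A run of forced steps changes at most one previously stored file, so every $[j_r,j_{r+1}]$ contains an active step. Thus every $(j_r,j_{r+2}]$ contains a marked step, and $(\tau,n]$ contains at least $\lfloor(l-1)/2\rfloor$ marked steps. None of them is a good exploration.

Divide the successive marked steps into groups of $g=\lfloor K'2^{h/2}/40\rfloor$. If $l>K'2^{h/2}/8$ and $N$ is large, there are at least $2g$ marks in $(\tau,n]$. Some complete group then contains no good exploration.

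Whether a step will be marked if it is active is determined by the past. Given the past and that it is active, the step is a good exploration with probability at least $c/m$. So, given that the earlier groups are complete, the next group is completed without a good exploration with probability at most $e^{-cg/m}$. By (18), the probability that this happens to some group is at most
$$\Big(1+\frac{C\kappa2^{h(t+1)}}g\Big)e^{-cg/m}\le C2^{h(t+1)}\exp(-c2^{h/2}\kappa/m).$$
By (17), $\kappa/m\to\infty$ along the $N$ considered, so the sum over $h$ is at most $Ce^{-c\kappa/m}$. Another use of (17), with Borel–Cantelli, gives $\limsup Q(W_n)\le q+11\epsilon$ wp1. ∎

### Proof of Theorem 2: necessity

In every example, $G$ is the unit mass at a noiseless point $w_0$ with $Q(w_0)=0$, so $q_{\min}=0$. All noise laws are symmetric. Only countably many points are needed, so $B$ may be taken to be a set of integers. The algorithm merges with the memory but not with the base. Unless stated otherwise, it stores nothing and uses free steps to remeasure the base.

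We work in disjoint *stages* $(N/2,N]$ with $N$ large, using new noisy points in each stage. Let $\lambda$ be the smallest batch size in the stage, so that all its batch sizes lie in $[\lambda,C_0\lambda]$. Write $\rho=\rho(\lambda)$, $m=m_N$ and $U=N\gamma_N\asymp U_N$. Note that $U/m\ge cN^\nu$. We use three devices.

*Quiet intervals.* For an integer $g\ge1$, an interval of $\lceil16C_0g/\gamma_N\rceil$ steps in the stage is *$g$-quiet* if it has no exploration and at least $2g$ free steps. By (R2), the $\alpha_i$ are bounded away from one. Given no exploration, the steps are independent and the mean number of free steps is at least $16g$. Chebyshev's inequality gives
$$P(g\text{-quiet})\ge\tfrac12e^{-C_2g/m}, \tag{19}$$
where $C_2$ depends only on the schedule.

*Trials.* A trial uses two or three successive free steps, the first of which remeasures the base. Given the past and all step types, just before the second free step we have
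$$Y\ge Q(W)\quad\text{with probability at least }\tfrac12, \tag{20}$$
where $W,Y$ are the base point and estimate. Indeed, symmetry gives this at the last forced or free remeasurement, and later explorations preserve the inequality.

*Creeping.* Let the *creeping noise* be standard normal if $t\ge2$. If $t<2$, let it equal each of $\pm2C_0\lambda^{1/t}$ with probability $1/(4C_0\lambda)$, and zero otherwise. These laws satisfy the condition for $\mathcal E_t$ uniformly in $N$. Their batch error is below $-\rho$ with probability at least $c$; for $t<2$, consider a batch with exactly one nonzero term.

A *creeping trial* proposes, at its second step, a point with this noise and with value $Q(W)+\rho$. By (20), the point is accepted with conditional probability at least $c$.

**Lemma 4.** Fix $c_1>0$, and put $r=\lceil2/c_1\rceil$ and $D=6C_0$. Let $K\le N$ be a positive integer not exceeding any memory bound in the stage, and put $d=r/K$. Suppose a symmetric noise law has batch error $\xi$ satisfying, for all batch sizes in the stage,
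$$P(-2C_0Dd\le\xi\le-Dd)\ge p,\qquad P(|\xi|>d)\le N^{-c_1}. \tag{21}$$
Then, for large $N$, there is an *attempt* with three phases of deterministic lengths
$$\lceil C_3K/(p\gamma_N)\rceil,\qquad O(1/(\rho\gamma_N)),\qquad \lceil16C_0K/\gamma_N\rceil.$$
If it fits in the stage, it ends with $Q(W)=1$ with probability at least $ce^{-C_2K/m}$, conditionally on the past. The constant $C_3$ depends only on the schedule.

*Proof.* Introduce points $v_1,\dots,v_K$ with the given noise and $Q(v_l)=l/K$. Introduce also a noiseless *floor* point with value $-H$, where $H=2C_0Dr$. All other points have larger values.

*Phase 1: storing.* Each trial remeasures the base and then proposes the floor. If the floor is now the base, the third step proposes the first $v_l$ not yet stored. If its error lies in $[-2C_0Dd,-Dd]$, it loses to the floor and is stored. By (20) and (21), a trial stores a point with conditional probability at least $p/2$.

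*Phase 2: returning to $w_0$.* Use creeping trials while $Q(W)\le0$ and $W\ne w_0$. When $Q(W)>0$, use trials that propose $w_0$. Once $W=w_0$, only remeasure. At most $H/\rho+2$ successes are needed, and each trial succeeds with conditional probability at least $c$.

Apply Markov's inequality to the numbers of trials needed and Chebyshev's inequality to the numbers of free steps available. With large enough constants in the phase lengths, both phases are completed with probability at least $1/2$. Otherwise the attempt is abandoned.

*Phase 3: climbing.* Trial $l=1,\dots,K$ remeasures the base and then proposes $v_l$. Condition on the step types of this phase, and suppose it is $K$-quiet. Call a trial *clean* if the base error at the comparison is at least $-d$ and the new batch error at $v_l$ is at most $d$. A trial is unclean with conditional probability at most $2N^{-c_1}$.

In a clean trial, the merged error of $v_l$ is at most
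$$\frac{-D+C_0}{1+C_0}\,d<-2d.$$
So $v_l$ is accepted whenever $Q(W)\ge(l-r)/K$. By induction, the phase ends at $v_K$ if the last trial is clean and no $r$ consecutive trials are unclean. This fails with probability at most
$$2N^{-c_1}+K(2N^{-c_1})^r=o(1).$$
Now use (19). The memory is cleared after each attempt. ∎

We treat the conditions in turn. In Cases 1 and 2, let $k=m$ for weak safety and $k=m\log N$ for strong safety, and put $\epsilon=\min(1/C_0,\nu/(4C_2))$.

In both cases we construct attempts of which at least $N^{\nu/2}$ fit in a stage. Each ends with $Q(W)\ge c$ with conditional probability at least $ce^{-C_2\epsilon k/m}$. If $k=m$, the first attempt in each stage already contradicts convergence in probability. If $k=m\log N$, the success probability is at least $cN^{-\nu/4}$. Some attempt in the stage then succeeds with probability tending to one, which contradicts convergence wp1.

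**Case 1: $k\rho\ge c$ for infinitely many $N$.** An attempt consists of $g=\lceil\epsilon k\rceil$ creeping trials in an interval of the length used in (19). This length is $O(N^{1-\nu}\log N)$. The base value is always nonnegative and does not decrease in a quiet interval. Given that the interval is $g$-quiet, the number of successes dominates a binomial variable with parameters $g$ and $c$. It is therefore at least $cg/2$ with probability at least $c/2$. Then $Q(W)\ge cg\rho/2$, which is bounded away from zero.

**Case 2: $\min(M_N,k)^2\log N/\lambda\ge c$ for infinitely many $N$.** Let $K=\lceil\epsilon\min(M_N,k)\rceil$, which respects the memory bounds by (R1). Put $c_2=\nu/(8C_0D^2)$ and $c_1=c_2/4$. In Lemma 4, use normal noise with variance
$$\frac{\lambda d^2}{c_2\log N},$$
which is bounded along these $N$.

The batch error has standard deviation between $d/\sqrt{C_0c_2\log N}$ and $d/\sqrt{c_2\log N}$. For large $y$, a standard normal variable lies in $[-2y,-y]$ with probability at least $e^{-2y^2}$. Hence (21) holds with $p=N^{-\nu/4}$. Also $1/\rho\le\sqrt\lambda=O(K\sqrt{\log N})$. An attempt therefore lasts $O(N^{1-3\nu/4}\log N)$ steps, as required.

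Cases 1 and 2 prove the necessity of (9), and of (8) apart from the moment term of $\Delta_n$. From now on $t<\infty$.

**Case 3: the moment term in (8) does not tend to zero, or (11) fails.** Suppose first that $K$ respects the memory bounds and $c\kappa_N\le K\le Cm\log N$. Put $c_1=\nu/2$ and
$$p=4C_3K/U=O(N^{-\nu}\log N).$$
Let the noise equal each of $\pm C_0Dd\lambda$ with probability $2p/\lambda$, and zero otherwise. Its $t$-th absolute moment is $O((\kappa_N/K)^{t-1})=O(1)$.

A batch has exactly one nonzero term, and that term negative, with probability at least $2p(1-4C_0p)\ge p$. It has some nonzero term with probability at most $4C_0p$. Thus (21) holds.

Phase 1 lasts $\lceil N/4\rceil$ steps. Since $\lambda\le CKU^{1/(s-1)}$, we have $1/\rho\le CK^{1-1/s}U^{1/s}=o(U)$. The other two phases therefore last $o(N)$ steps, and one attempt fits in the stage.

If the moment term in (8) does not tend to zero, then $\min(M_N,m)\ge c\kappa_N$ for infinitely many $N$. Take $K=\lceil\min(M_N,m)/C_0\rceil$. The success probability is bounded below, so weak safety fails.

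If (11) fails for some $\theta$, discard the terms with $\theta\kappa_N>m_N\log N$, whose sum over powers of two is finite. For the remaining $N$, take
$$K=\Big\lceil\frac{\theta\kappa_N}{\max(C_0,C_2)}\Big\rceil.$$
The attempt in stage $N$ succeeds with conditional probability at least $ce^{-\theta\kappa_N/m_N}$. These bounds have infinite sum. By the conditional Borel–Cantelli lemma, $Q(W_n)=1$ infinitely often wp1.

**Case 4: (10) fails.** At every free step $n$, propose a new point with value $1$. Its noise equals each of $\pm2\lambda_n$ with probability $\lambda_n^{-t}/4$, and zero otherwise. This environment is in $\mathcal E_t$. The estimate of the new point equals $-1$ with probability at least $\lambda_n^{1-t}/8$. When this happens $Q(W_n)=1$, since the point beats $w_0$ and every other point has value $1$. As $\gamma_n\asymp u_n$, we have $\sum\gamma_n\lambda_n^{1-t}=\infty$, so it happens infinitely often wp1. ∎

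### Proof of the Corollary

The schedule is regular, with $m_n\asymp n^{\alpha-\gamma}$ and $U_n\asymp n^{1-\gamma}$. The first limit in (8) is equivalent to $\delta>s(\alpha-\gamma)/(s-1)$. Since $s/(s-1)\ge2$, this inequality also gives (9), and makes the logarithmic term of $\Delta_n$ in (8) tend to zero. This settles $t=\infty$.

For $t<\infty$, the moment term tends to zero exactly when $\kappa_n\asymp n^{\delta-(1-\gamma)/(t-1)}$ has exponent greater than $\min(\mu,\alpha-\gamma)$. That exponent is then positive, which gives (10). If it exceeds $\mu$, the series (11) has finitely many terms. If it exceeds $\alpha-\gamma$, then $\kappa_N/m_N$ grows as a power of $N$, and (11) converges. ∎
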